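\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\clean}{\textsc{clean}}
\newcommand{\spl}{\textsc{split}}
\newcommand{\fit}{\textsc{fit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scB}{\mathcal{B}}
\newcommand{\scT}{\mathcal{T}}

\begin{document}

\title{Outlier-Robust Learning of Trees and\\ Bounded-Treewidth Models with Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning a discrete graphical model on $n$ variables when its graph is unknown and an adversary has replaced an $\varepsilon$ fraction of the sample. We consider balanced models, which include all Bayesian networks whose conditional probabilities are bounded away from zero, and assume neither bounded degree nor high temperature. For every fixed $\gamma>0$, we learn tree models in polynomial time with total variation error $\scO(\varepsilon^{1-\gamma})$, independent of $n$. For models of any fixed treewidth $t$, we obtain error $\scO(\varepsilon^{1-\gamma}\log^3 n)$ and return a model of treewidth $\scO(t)$. This answers the unknown-structure question of Cheng, Diakonikolas, Kane and Stewart for trees, and answers it up to a polylogarithmic factor for bounded treewidth. The analysis rests on the decomposition by centroids and fork nodes that Cesa-Bianchi, Gentile, Vitale and Zappella used for active learning on trees. Along the way, we prove a dimension-free hypercontractive inequality for these models, with a sum-of-squares certificate.
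\end{abstract}

\section{Introduction}\label{s:intro}
Graphical models of small treewidth are a standard way to describe high-dimensional data while keeping exact inference tractable. Usually the graph has to be learned together with the parameters. For trees this is done by the algorithm of Chow and Liu~\cite{CL68}, whose sample complexity is now well understood~\cite{BGPV21,DP21}. For larger treewidth, maximum likelihood is NP-hard~\cite{Sre01}, and algorithms rely on conditional independence tests~\cite{NB04,CG07} or on a known skeleton~\cite{BGJSV24}.

In the robust version of the problem, an adversary inspects the sample and replaces an $\varepsilon$ fraction of it. Total variation error of order $\varepsilon$ is then unavoidable, and the aim is to come close to it in polynomial time. An example shows where the difficulty lies. Let the clean distribution be uniform on $\{0,1\}^n$, and let every outlier be the all-ones vector. Each marginal moves by at most $\varepsilon$, but these shifts accumulate, and the Chow--Liu estimate has constant error as soon as $\varepsilon$ is of order $n^{-1/2}$. The usual remedy~\cite{DKKLMS16} is to notice that the sum of the coordinates has too large a variance, and to discard the points responsible. However, a clean star-shaped model can give this sum a variance of order $n^2$. Hence the variance to be expected depends on the graph, while the graph has to be inferred from data that still contain the outliers.

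Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} gave an efficient robust learner with dimension-free error for binary Bayesian networks whose graph is \emph{known} and whose conditional and parental probabilities are bounded below (see~\cite{CL21} for a faster algorithm). They left the case of an unknown graph open. Later results on unknown graphs restrict either the model or the loss. Those in~\cite{PSBR20,DKSS21} concern Ising models at high temperature, which excludes the star above. The algorithm of Boix-Adser\`a, Bresler and Koehler~\cite{BBK21} handles all tree Ising models without external field, but its guarantee is for marginals on a few variables. Agnostic guarantees in Kullback--Leibler divergence~\cite{BGPV21,BGJSV24} do not help: in the example, for small fixed $\varepsilon$, the corrupted distribution has divergence of order $n$ from every tree model. Even for balanced tree models on binary variables, we know of no earlier polynomial-time algorithm whose total variation error grows less than polynomially in $n$.

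In this paper we give such algorithms, over any fixed alphabet. For balanced trees the error is $\scO(\varepsilon^{1-\gamma})$ for any fixed $\gamma>0$, and the output is a tree model (Theorem~\ref{t:tree}). For balanced models of fixed treewidth $t$ the error is $\scO(\varepsilon^{1-\gamma}\log^3n)$, and the output has treewidth less than $42(t+1)$ (Theorem~\ref{t:main}). The second result covers, for instance, polytrees of bounded in-degree with unknown skeleton. Edges may be arbitrarily weak, so the true graph need not be identifiable.

Our starting point is the work of Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZ10} on active learning. They split a tree at centroids and add fork nodes, so that each remaining piece is small and attached to at most two selected nodes. An adversary with a limited budget must then divide it among the pieces. We apply this decomposition to the hidden junction tree. The bound on attachments yields a hypercontractive inequality whose form does not depend on the graph, and this lets us clean the sample without knowing the graph. The division of the budget shows that the errors which survive the cleaning are square-summable over the variables. Fork nodes also enter the algorithm: the fork of three random points is likely to be a balanced separator, and there are few enough triples to describe all forks in one semidefinite program.

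Several other ingredients are borrowed. The use of certified moment bounds in robust estimation is due to Kothari, Steinhardt and Steurer~\cite{KSS18} and Hopkins and Li~\cite{HL18}, and we combine it with filtering~\cite{DKKLMS16}. Lemma~\ref{l:hinge} is a form of Bodlaender's balancing theorem~\cite{Bod88}; centroids of a known junction tree were used for Gaussian regression in~\cite{KKMR21}. Our recursion follows the pattern of Robertson and Seymour~\cite{RS95}. Bansal, Reichman and Umboh~\cite{BRU17} round a convex relaxation to remove noisy edges from a given graph of small treewidth. Here no graph is given, and the rounding cannot see the costs it is charged.

\section{Preliminaries and basic notation}\label{s:prel}
Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $X\sim P$ take values in $\{1,\dots,q\}^V$. A \textbf{configuration} on $Y\subseteq V$ is a value $y$ of $X_Y$, and $\one_y$ is the indicator of $X_Y=y$. We say that $P$ is Markov on a graph $G$ if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$ in $G$. This property is preserved by conditioning on a configuration.

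A tree decomposition of $G$ is a tree $T$ whose nodes carry subsets of $V$, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. We say that $P$ has \textbf{treewidth} at most $t$ if it is Markov on a graph $G$ having a tree decomposition with bags of size at most $w=t+1$. We fix such $G$ and $T$, with $T$ having at most $n$ nodes. The learner knows neither.

\begin{definition}
$P$ is \textbf{$c$-balanced} if $P(X_Y=y)\ge c^{|Y|}$ for every $Y\subseteq V$ and every configuration $y$ on $Y$.
\end{definition}

A Bayesian network whose conditional probabilities are all at least $c$ is $c$-balanced, as one sees by drawing the variables in topological order. An Ising model of bounded $\ell_1$-width is also balanced, at any fixed temperature. Note that $q\le1/c$.

An \textbf{$\varepsilon$-corrupted sample} of size $m$ consists of $m$ independent draws from $P$, at most $\varepsilon m$ of which have been replaced by an adversary who sees them all. The learner knows $c$, $t$ and $\varepsilon$.

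We fix an integer $k\ge2$ and set $r=130w$ and $d=r+1$. Constants hidden in $\scO(\cdot)$ depend only on $c,t,k$. Until the final theorems, we assume that $\varepsilon$ is below a sufficiently small constant depending on $c,t,k$. Let $\scL$ be the span of the functions of at most $d$ coordinates, with norm $\|f\|=(\E f^2)^{1/2}$, where $\E$ is expectation under $P$. Its dimension is $n^{\scO(1)}$.

For symmetric bilinear forms, $\preceq$ is the semidefinite order. For polynomials, $A\preceq B$ means that $B-A$ is a sum of squares. We regard expressions such as $\E f^{2k}$ as polynomials in the coordinates of $f$ in a basis. If $0\preceq A_i\preceq B_i$ for all $i$, then $\prod_iA_i\preceq\prod_iB_i$.

A \textbf{centroid} of a multiset of nodes of a tree is a node whose removal leaves at most half of the multiset in each component. One always exists. The \textbf{fork node} of three nodes is the unique node lying on all three paths between them.

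\section{The robust learning algorithm}\label{s:algo}
The algorithm has three phases: \clean\ reweights the sample, \spl\ selects a junction tree, and \fit\ fills in its tables.

\smallskip
The \textbf{cleaning phase} \clean\ keeps weights $\lambda_i$, initially $1/m$, on the sample points $x^1,\dots,x^m$. Write $\E_\lambda g=\sum_i\lambda_ig(x^i)$. Let $K$ be the constant of Theorem~\ref{t:hyper} below and $K_1=2^{k+2}K$. The procedure tests whether
\begin{equation}\label{e:test}
\E_\lambda f^{2k}\preceq K_1\bigl(\E_\lambda f^2\bigr)^k
\end{equation}
as polynomials in $f\in\scL$. If not, it finds a linear functional $\Gamma$ on forms of degree $2k$ that is nonnegative on sums of squares and is strictly larger on the left side of~\eqref{e:test} than on the right. It computes the scores $\sigma_i=\Gamma\bigl(f(x^i)^{2k}\bigr)\ge0$, multiplies each $\lambda_i$ by $1-\sigma_i/\max_{j:\lambda_j>0}\sigma_j$, and repeats. Once~\eqref{e:test} holds, it normalizes the weights and returns the resulting distribution $\Ph$, with expectation $\Eh$. Lemma~\ref{l:clean} shows that $\Ph$ has accuracy $\delta=C_0\,\varepsilon^{1-1/(2k)}$ on $\scL$, for a constant $C_0=C_0(c,t,k)$.

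\smallskip
The \textbf{splitting phase} \spl\ first solves a semidefinite feasibility problem. Its unknowns are symmetric bilinear forms $M$, $M^{\tau,S}$ and $M^{\tau,S}_{u,v}$ on $\scL$. Here $\tau\in V^3$, $S\subseteq V$ has size at most $w$, and $u,v$ are distinct vertices outside $S$. We abbreviate
\[
z^{\tau,S}=M^{\tau,S}(1,1),\qquad \ell^{\tau,S}(u,v)=M^{\tau,S}_{u,v}(1,1),\qquad \ell^{\tau,S}(u,u)=0 .
\]
In the intended solution $M(f,g)=\E f\,\E g$, the number $z^{\tau,S}$ indicates that $S$ is the bag at the fork of $\tau$, and $\ell^{\tau,S}(u,v)$ indicates that this bag also separates $u$ from $v$. The constraints are as follows.
\begin{enumerate}
\item[(C1)] $M(1,1)=1$ and $\sum_iM(\hat g_i,\hat g_i)\le3\delta^2$, where $(\hat g_i)$ is a basis of $\{f\in\scL:\Eh f=0\}$ that is orthonormal under $\Ph$.
\item[(C2)] $M^{\tau,S}\succeq0$, \ $\sum_SM^{\tau,S}=M$ for each $\tau$, and $0\preceq M^{\tau,S}_{u,v}\preceq M^{\tau,S}$.
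\item[(C3)] Each $\ell^{\tau,S}$ is a pseudometric on $V\setminus S$.
\item[(C4)] Let $N=M^{\tau,S}_{u,v}$ and $S\cup\{u\}\subseteq Y\subseteq V\setminus\{v\}$ with $|Y|\le r$. For all configurations $y,y'$ on $Y$ that agree outside $u$ (possibly $y=y'$), and all symbols $b$,
\begin{gather*}
c^{2r}N(1,1)\le N(\one_y,\one_{y'})\le N(1,1),\\
N(\one_{X_v=b}\one_y,\one_{y'})=N(\one_{X_v=b}\one_{y'},\one_y).
\end{gather*}
\item[(C5)] For every list of five vertices, repetitions allowed, the average over its $120$ rearrangements $(\tau,u,v)\in V^3\times V\times V$ of
$\sum_{S:\,u,v\notin S}\bigl(z^{\tau,S}-\ell^{\tau,S}(u,v)\bigr)$
is at most $3/5$.
\end{enumerate}

The solution is used to \textbf{split at a target} $Z\subseteq V$, $Z\neq\emptyset$. Draw $\tau$ uniformly from $Z^3$, draw $S$ with probability $z^{\tau,S}$, and let $\rho=\ell^{\tau,S}/z^{\tau,S}$. Condition this draw on the event
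\begin{equation}\label{e:accept}
\frac1{|Z|^2}\sum_{u,v\in Z\setminus S}\bigl(1-\rho(u,v)\bigr)\le\frac45 .
\end{equation}
Then partition all of $V\setminus S$ into \textbf{clusters} as in~\cite{CKR04,FRT04}: draw a radius uniformly from $[1/40,1/20]$ and a random order of $V\setminus S$, and assign each vertex to the first vertex within that $\rho$-radius of it. Two vertices are \textbf{parted} if both are outside $S$ and they fall in different clusters.

Next, \spl\ builds a rooted tree of \textbf{pieces}. A piece $p$ has a set $C_p$ of vertices still to be placed, a context $W_p$, and a retained context $R_p\subseteq W_p$. At the root these are $V,\emptyset,\emptyset$. The procedure splits at the target $W_p$ if $|W_p|>40w$, and at $C_p$ otherwise. Let $S_p$ be the set drawn, and let $B_p=R_p\cup(S_p\cap C_p)$. Each cluster $A$ that meets $C_p$ gives a child $p'$ with
\[
C_{p'}=C_p\cap A,\qquad W_{p'}=S_p\cup(W_p\cap A),\qquad R_{p'}=B_p\cap(S_p\cup A).
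\]
By induction $C_p\cap W_p=\emptyset$. We will use the identities
\begin{equation}\label{e:child}
C_{p'}\cup W_{p'}=S_p\cup\bigl((C_p\cup W_p)\cap A\bigr),\qquad
C_{p'}\cup R_{p'}=(C_p\cup R_p)\cap(S_p\cup A).
\end{equation}
All splits use the same solution of the program and fresh randomness.

\smallskip
The \textbf{fitting phase} \fit\ returns
\begin{equation}\label{e:Q}
Q(x)=\prod_p\Ph\bigl(x_{S_p\cap C_p}\mid x_{R_p}\bigr).
\end{equation}

\section{Analysis}\label{s:an}
We show that, with probability at least $9/10$,
\[
\KL(P\|Q)=\scO\bigl(\delta^2\log^6(n/\delta)\bigr).
\]
We first describe a decomposition of the true model, which is used only in the proofs. We then analyze the three phases in order.

An elimination forest of $G$ is a rooted forest on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. Let $D_v$ consist of $v$ and its descendants, and let $\pi(v)$ be the set of vertices outside $D_v$ with a $G$-neighbor in $D_v$. We call $F_v=\{v\}\cup\pi(v)$ the \textbf{family} of $v$. The set $\pi(v)$ consists of ancestors of $v$. It is contained in the family of the forest parent of $v$, and is empty if $v$ is a root. By the Markov property,
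\begin{equation}\label{e:markov}
P\bigl(X_v\mid X_{V\setminus D_v},X_Y\bigr)=P(X_v\mid X_Y)\qquad\text{whenever }\pi(v)\subseteq Y\subseteq V\setminus\{v\}.
\end{equation}

\begin{lemma}\label{l:hinge}
$G$ has an elimination forest of depth $\scO(\log n)$ with $|F_v|\le3w$ for all $v$.
\end{lemma}
\begin{proof}
Following~\cite{CGVZ10}, call a subtree $\scT$ of $T$ a hinge-tree if at most two nodes outside it, its connection nodes, are adjacent to it. Starting from $T$, we recursively remove a node $a$ from each hinge-tree. If $\scT$ has at most one connection node, $a$ is its centroid. If it has two, $a$ is the fork node of these two and the centroid. All resulting components are hinge-trees. In the first case they have at most half the size of $\scT$. In the second case this holds for all but the component containing the centroid, and that component has a single connection node. So sizes halve every two steps.

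Let $V(\scT)$ be the set of vertices all of whose bags lie in $\scT$. It is the disjoint union of its vertices in the bag of $a$ and the sets $V(\scT')$ of the components $\scT'$, and no edge joins two of the latter sets. Arrange the former vertices in a path, possibly empty, and hang the recursively built forests below it. This gives an elimination forest of depth $\scO(w\log n)$. For $v$ on the path, $F_v$ is covered by the bags of $a$ and of the connection nodes.
\end{proof}

We fix this forest and number the vertices so that ancestors come first.

\subsection{Cleaning the sample}

\begin{theorem}\label{t:hyper}
For all $c,t,k$ there is a computable $K\ge1$ such that, for every $n$ and every $c$-balanced $P$ of treewidth at most $t$,
\[
\E f^{2k}\preceq K\bigl(\E f^2\bigr)^k\qquad\text{as polynomials in } f\in\scL .
\]
\end{theorem}
\begin{proof}
Let $\scB_e$ be the span of the functions that depend on the union of at most $e$ families, so that $\scL\subseteq\scB_d$. Let $P'$ be $P$ conditioned on a configuration on a set $U$, with expectation $\E'$. We prove that
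\begin{equation}\label{e:multi}
\E'\prod_{i=1}^kf_i^2\preceq K\prod_{i=1}^k\E'f_i^2\qquad(f_i\in\scB_{e_i}),
\end{equation}
with $K$ depending only on $c,t,k$ and on upper bounds for $\sum_ie_i$ and $|U|$. The theorem is the case $U=\emptyset$ and $f_i=f$. We use induction on $\sum_ie_i$. If the sum is zero, the $f_i$ are constants and $K=1$ works.

Write $f^{(v)}=\E'[f\mid X_1,\dots,X_v]$ and $\Delta_vf=f^{(v)}-f^{(v-1)}$. Identities between functions are understood $P'$-almost surely.

\smallskip\noindent
\textbf{Claim.} If $f\in\scB_e$, then $f^{(v)}\in\scB_e$. On each event $X_{F_v}=y$, the difference $\Delta_vf$ agrees with an element of $\scB_{e-1}$, where $\scB_{-1}=\{0\}$.

\smallskip\noindent
\textsl{Proof of Claim.} We show by downward induction on $v$ that $f^{(v)}$ is a sum of terms, each depending on at most $e$ families $F_u$ with $u\le v$. To obtain $f^{(v-1)}$ we integrate $X_v$ against its law given $X_{\pi(v)}$, since~\eqref{e:markov} also holds for $P'$. A term that does not use $F_v$ does not involve $X_v$ and is unchanged. In the other terms $F_v$ is replaced by $\pi(v)$, which is empty or lies in an earlier family. Only these terms contribute to $\Delta_vf$, and once $X_{F_v}$ is fixed their contributions depend on at most $e-1$ families. This proves the claim. By applying it to a basis, we may take all these representatives to be linear in $f$.

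\smallskip
Fix $v$. For $J\subseteq\{1,\dots,k\}$ put $g_J=\prod_{i\in J}\Delta_vf_i\prod_{i\notin J}f_i^{(v-1)}$, so that $\prod_if_i^{(v)}=\sum_Jg_J$. If $|J|\ge2$ and $j\in J$, then $g_\emptyset g_J=g_{\{j\}}g_{J\setminus\{j\}}$. Hence $(\sum_Jg_J)^2$ equals $g_\emptyset^2+2\sum_jg_\emptyset g_{\{j\}}$ plus a fixed quadratic form in the $g_J$ with $J\ne\emptyset$. Each $g_\emptyset g_{\{j\}}$ has mean zero, being $\Delta_vf_j$ times a function of $X_1,\dots,X_{v-1}$. Therefore, for a constant $C_k$,
\begin{equation}\label{e:step}
\E'\prod_i\bigl(f_i^{(v)}\bigr)^2\preceq\E'\prod_i\bigl(f_i^{(v-1)}\bigr)^2+C_k\sum_{J\ne\emptyset}\E'g_J^2 .
\end{equation}
Fix $J\neq\emptyset$ and $j\in J$, and let $h_1,\dots,h_k$ be the factors of $g_J$. Every configuration $y$ on $F_v$ of positive $P'$-probability has probability at least $\alpha=c^{|U|+3w}$, so $\E'[h_i^2\mid y]\preceq\alpha^{-1}\E'h_i^2$. By the claim, either $g_J=0$ or the induction hypothesis applies to the $h_i$ under $P'(\cdot\mid y)$, with some constant $K'$. Averaging over $y$,
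\[
\E'g_J^2\preceq K'\alpha^{-k}\prod_i\E'h_i^2\preceq K'\alpha^{-k}\,\E'(\Delta_vf_j)^2\prod_{i\ne j}\E'f_i^2 ,
\]
because each $h_i$ is an orthogonal projection of $f_i$. Now sum~\eqref{e:step} over $v$, using $\sum_v\E'(\Delta_vf_j)^2\preceq\E'f_j^2$ and $(f_i^{(0)})^2\preceq\E'f_i^2$. This gives~\eqref{e:multi} with $K=1+2^kC_kK'\alpha^{-k}$.
\end{proof}

Given this certificate, the next lemma follows the method of~\cite{KSS18,DKKLMS16}.

\begin{lemma}\label{l:clean}
Let $m\ge n^{C}/\varepsilon^2$ for a large enough $C=C(c,t,k)$. With probability at least $0.95$, the output of \clean\ satisfies
\begin{equation}\label{e:close}
|\Eh f-\E f|\le\delta\|f\|,\qquad \tfrac13\|f\|^2\le\Eh f^2\le3\|f\|^2\qquad\text{for all }f\in\scL .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar\E$ be the average over the sample before corruption, and let $\phi$ be the vector of functions in an orthonormal basis of $\scL$. For $j\in\{1,k\}$, the matrix $(\bar\E-\E)(\phi\phi^\top)^{\otimes j}$ has expected squared Frobenius norm at most $\E|\phi|^{4j}/m$. By Theorem~\ref{t:hyper}, with $2j$ in place of $k$, this is $n^{\scO(1)}/m$. So with probability at least $0.95$ both matrices have norm at most $\varepsilon$. In that case, for $f,g\in\scL$,
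\[
|\bar\E fg-\E fg|\le\varepsilon\|f\|\,\|g\|,\qquad\bar\E f^{2k}\preceq2K\|f\|^{2k}.
\]

Write $\E_\lambda=\E_{\rm in}+\E_{\rm out}$ for the contributions of untouched and replaced points. We maintain the invariant that the untouched points have lost no more weight than the replaced ones. Under the invariant, $\E_{\rm in}$ is $\bar\E$ with at most $2\varepsilon$ of its mass removed. H\"older's inequality then gives
\begin{equation}\label{e:in}
|\E_{\rm in}f^j-\E f^j|=\scO\bigl(\varepsilon^{1-j/(2k)}\bigr)\|f\|^j\qquad(j=1,2).
\end{equation}
In particular $\|f\|^2\preceq2\,\E_\lambda f^2$, and so
$\E_{\rm in}f^{2k}\preceq2K\|f\|^{2k}\preceq\tfrac12K_1(\E_\lambda f^2)^k$.
If the test fails, applying $\Gamma$ shows that the untouched points contribute less than half of $\sum_i\lambda_i\sigma_i$. The update therefore preserves the invariant. Each update sets a new weight to zero, so the procedure stops.

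At that point~\eqref{e:test} and H\"older's inequality give
\[
\E_{\rm out}|f|^j=\scO\bigl(\varepsilon^{1-j/(2k)}\bigr)(\E_\lambda f^2)^{j/2}\qquad(j=1,2).
\]
Together with~\eqref{e:in}, the case $j=2$ yields $\E_\lambda f^2\le2\|f\|^2$. The case $j=1$ then yields $|\E_\lambda f-\E f|=\scO(\varepsilon^{1-1/(2k)})\|f\|$. The total weight is between $1-2\varepsilon$ and $1$, so~\eqref{e:close} follows after normalization.
\end{proof}

From here on we fix a sample for which~\eqref{e:close} holds. All marginals of $\Ph$ on at most $d$ variables are then positive. The next lemma says that likelihoods under $\Ph$ can be trusted.

\begin{lemma}\label{l:lik}
Let $Q$ and $Q^\circ$ be positive distributions with $\ln Q,\ln Q^\circ\in\scL$. If $\Eh\ln Q\ge\Eh\ln Q^\circ$, then $\KL(P\|Q)\le3\,\KL(P\|Q^\circ)+\scO(\delta^2)$.
\end{lemma}
\begin{proof}
By~\eqref{e:markov}, $\ln P=\sum_v\ln P(X_v\mid X_{\pi(v)})$ lies in $\scL$. Let $f=\ln(P/Q)$ and $\kappa=\E f=\KL(P\|Q)$. Since $\ln s\le s-1$, the negative part of $f$ has mean at most $\TV(P,Q)$. Pinsker's inequality gives $\E|f|\le\kappa+\sqrt{2\kappa}$. Let $K_2$ be the constant of Theorem~\ref{t:hyper} for $k=2$. From $\E f^2\le(\E|f|)^{2/3}(\E f^4)^{1/3}$ we get $\|f\|\le\sqrt{K_2}\,\E|f|$. As $\delta\sqrt{K_2}\le1/4$ for small $\varepsilon$,
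\[
|\Eh f-\kappa|\le\delta\sqrt{K_2}\,\bigl(\kappa+\sqrt{2\kappa}\bigr)\le\kappa/2+2K_2\delta^2 .
\]
The same bound holds for $Q^\circ$. Combine the two with $\Eh\ln(P/Q)\le\Eh\ln(P/Q^\circ)$.
\end{proof}

\subsection{Selecting the structure}

\begin{lemma}\label{l:feas}
Constraints (C1)--(C5) are feasible.
\end{lemma}
\begin{proof}
Give each vertex a home node of $T$ whose bag contains it. Let $S(\tau)$ be the bag at the fork node of the three homes of $\tau$. Put $M(f,g)=\E f\,\E g$. Let $M^{\tau,S}=M$ if $S=S(\tau)$, and let $M^{\tau,S}_{u,v}=M$ if in addition $S$ separates $u$ from $v$ in $G$. All other forms are zero.

The sum in (C1) is the maximum of $(\E g)^2$ over $g\in\scL$ with $\Eh g=0$ and $\Eh g^2=1$, which is at most $3\delta^2$ by~\eqref{e:close}. Constraints (C2) and (C3) are immediate. Constraint (C4) follows from balancedness and from the independence of $X_u$ and $X_v$ given $X_{Y\setminus\{u\}}$.

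For (C5), let $a$ be a centroid of the five homes. Group the five entries by the component of $T\setminus\{a\}$ containing their home, with each entry whose home is $a$ in a group by itself. The group sizes are $(2,2,1)$, $(2,1,1,1)$ or $(1,1,1,1,1)$. In each case, at least four of the ten triples take exactly one entry from every group of size two. Such a triple has fork node $a$, and the two remaining entries are in different groups. So either one of them belongs to the bag of $a$, or that bag separates them. The sum in (C5) is then $0$. For the other triples it is at most $1$.
\end{proof}

We now fix an arbitrary feasible solution.

\begin{lemma}\label{l:split}
In a split at a target $Z$:
(a) event~\eqref{e:accept} has probability at least $1/4$;
(b) every cluster contains at most $\frac{19}{20}|Z|$ vertices of $Z$;
(c) given $\tau$ and $S$, a vertex $v\notin S$ is parted from some vertex within $\rho$-distance $s$ of it with probability at most $80s(1+\ln n)$.

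Moreover, the tree of pieces has depth at most $h=\scO(\log n)$, and $|W_p|\le41w$ and $|B_p|\le42w$ for all $p$.
\end{lemma}
\begin{proof}
Average (C5) over five independent uniform elements of $Z$. This shows that the left side of~\eqref{e:accept} has mean at most $3/5$. It is nonnegative by (C2), so Markov's inequality gives (a).

Clusters have diameter at most $1/10$. If one contains a fraction $\beta$ of $Z$, then~\eqref{e:accept} gives $\frac9{10}\beta^2\le\frac45$, which implies (b).

For (c), let $\varrho$ be the radius and consider the first vertex, in the random order, within distance $\varrho+s$ of $v$. If it is within distance $\varrho-s$, its cluster contains the whole ball of radius $s$ around $v$. For the $j$-th closest vertex to $v$ to be this first vertex and be farther than $\varrho-s$, the radius must fall in an interval of length $2s$, and the vertex must precede the $j-1$ closer ones. This has probability at most $80s/j$. Sum over $j$.

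If $40w<|W_p|\le41w$, then each child has $|W_{p'}|\le\frac{19}{20}\cdot41w+w\le40w$. If $|W_p|\le40w$, then $|W_{p'}|\le41w$. This bounds $W_p$ and $B_p$. It also shows that, along any branch, at least one of any two consecutive splits has target $C_p$, and the depth bound follows from (b).
\end{proof}

Thus every vertex belongs to $S_p\cap C_p$ for exactly one piece $p$, and $R_{p'}\subseteq B_p$ for every child $p'$ of $p$. So~\eqref{e:Q} is a probability distribution, and the sets $B_p$ are the bags of a tree decomposition for it.

Constraint (C1) gives the solution a total error budget of order $\delta^2$. We now divide this budget among the vertices. Let
\[
\scL_v=\bigl\{f\in\scL:\E[f\mid X_{V\setminus D_v}]=0\bigr\},
\]
and let $\tr_v(N)=\sum_iN(g_i,g_i)$ for an orthonormal basis $(g_i)$ of $\scL_v$. If $N\succeq0$ and $f\in\scL_v$, then $N(f,f)\le\tr_v(N)\|f\|^2$.

\begin{lemma}\label{l:budget}
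$\sum_{v\in V}\tr_v(M)=\scO(\delta^2\log n)$.
\end{lemma}
\begin{proof}
Let $\scL_0=\{f\in\scL:\E f=0\}$, with orthonormal basis $(g_i)$. By~\eqref{e:close}, $\sum_i(\Eh g_i)^2\le\delta^2$. Also, the map $g\mapsto g-\Eh g$ from $\scL_0$ to the space in (C1), the latter equipped with the $\Ph$-norm, has squared operator norm at most $3$. Since $M\succeq0$ and $M(1,1)=1$,
\[
\sum_iM(g_i,g_i)\le2\sum_iM(g_i-\Eh g_i,\,g_i-\Eh g_i)+2\delta^2\le20\delta^2 .
\]

Let $\Pi_v$ and $\Pi_0$ be the orthogonal projections of $\scL$ onto $\scL_v$ and $\scL_0$. Consider the vertices $v$ at one depth of the forest. Given all variables at smaller depths, the blocks $X_{D_v}$ are independent. A function of $d$ coordinates involves at most $d$ blocks, so every component of the Efron--Stein decomposition of $f\in\scL$ over these blocks involves at most $d$ of them. Hence, summing over the vertices at this depth,
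\[
\sum_v\|\Pi_vf\|^2\le\sum_v\bigl\|f-\E[f\mid X_{V\setminus D_v}]\bigr\|^2\le d\,\|\Pi_0f\|^2 .
\]
By Lemma~\ref{l:hinge}, $\sum_{v\in V}\Pi_v\preceq\scO(\log n)\,\Pi_0$. Take the trace against $M$.
\end{proof}

For distinct $u,v\notin S$, define the \textbf{influence}
\[
\iota_S(u,v)=\max\bigl|P(X_v=b\mid y)-P(X_v=b\mid y')\bigr| .
\]
The maximum is over symbols $b$, sets $Y$ with $\pi(v)\cup S\cup\{u\}\subseteq Y\subseteq V\setminus\{v\}$ and $|Y|\le r$, and configurations $y,y'$ on $Y$ that agree outside $u$. The algorithm cannot compute influences. Nevertheless, any feasible solution pays for them out of the share of $v$.

\begin{lemma}\label{l:pay}
$\ell^{\tau,S}(u,v)\,\iota_S(u,v)^2\le4c^{-4r}\,\tr_v(M^{\tau,S})$.
\end{lemma}
\begin{proof}
Let $N=M^{\tau,S}_{u,v}$ and $\ell=N(1,1)$. Take $b,y,y'$ attaining the maximum, and let $\beta,\beta'$ be the two conditional probabilities. The functions $\psi=\one_y(\one_{X_v=b}-\beta)$ and $\psi'=\one_{y'}(\one_{X_v=b}-\beta')$ have norm at most $1$, and belong to $\scL_v$ by~\eqref{e:markov}. The equality in (C4) can be written as
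\[
(\beta-\beta')\,N(\one_y,\one_{y'})=N(\psi',\one_y)-N(\psi,\one_{y'}).
\]
The inequalities in (C4) and Cauchy--Schwarz for $N$ give $c^{2r}\ell\,|\beta-\beta'|\le2\sqrt{\ell\,\tr_v(N)}$. Finally, $\tr_v(N)\le\tr_v(M^{\tau,S})$ by (C2).
\end{proof}

For a piece $p$ and $v\in C_p\setminus S_p$, let $\theta_v(p)$ be the largest $\iota_{S_p}(u,v)$ over all vertices $u$ parted from $v$ at $p$, or $0$ if there are none. Let $\Theta_v$ be the sum of $\theta_v(p)$ over the pieces with $v\in C_p\setminus S_p$. These pieces lie on a single branch.

\begin{lemma}\label{l:theta}
Over the randomness of \spl, the expected value of $\sum_v\Theta_v^2$ is $\scO\bigl(\delta^2\log^5(n/\delta)\bigr)$.
\end{lemma}
\begin{proof}
Condition on the splits leading to a piece $p$ with $v\in C_p$, and set $\theta_v(p)=0$ if $v\in S_p$. Given the draw $(\tau,S)$, put $\xi=4c^{-4r}\tr_v(M^{\tau,S})/z^{\tau,S}$. By Lemma~\ref{l:pay}, $\theta_v(p)^2>s$ requires $v$ to be parted from a vertex within distance $\xi/s$. By Lemma~\ref{l:split}(c) and $\theta_v(p)\le1$, the conditional mean of $\theta_v(p)^2$ is at most
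\[
\frac{\delta^2}{n}+\int_{\delta^2/n}^1\frac{80\,\xi\,(1+\ln n)}{s}\,ds=\frac{\delta^2}{n}+\scO\bigl(\xi\log^2(n/\delta)\bigr).
\]
By (C2), $\sum_S\tr_v(M^{\tau,S})=\tr_v(M)$ for every $\tau$. Conditioning on~\eqref{e:accept} increases expectations by a factor of at most $4$, so $\xi$ has mean $\scO(\tr_v(M))$ whatever the target. Cauchy--Schwarz along the branch now bounds the mean of $\Theta_v^2$ by $\scO(h^2)\bigl(\delta^2/n+\tr_v(M)\log^2(n/\delta)\bigr)$. Sum over $v$ and apply Lemma~\ref{l:budget}.
\end{proof}

\subsection{The error of the fitted model}
The quantity $\theta_v(p)$ controls an influence only when we condition on all of $S_p$. Later pieces drop vertices of $S_p$ from their contexts, and the output uses only the retained contexts. The next lemma shows that the errors caused by these omissions add up along a branch, with no factor lost per level.

\begin{lemma}\label{l:screen}
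Let $p$ be a piece, $v\in C_p$, and $\pi(v)\cup R_p\subseteq Y\subseteq V\setminus\{v\}$ with $|Y|\le45w$. If two configurations $y,y'$ on $Y$ agree on $Y\cap(C_p\cup R_p)$, then for every $b$,
\[
|P(X_v=b\mid y)-P(X_v=b\mid y')|\le r(2r+1)\,\Theta_v .
\]
\end{lemma}
\begin{proof}
Write $\varphi(y)=P(X_v=b\mid y)$ for a configuration $y$ on any set not containing $v$. Then $\varphi(y)$ is a weighted average of the values of $\varphi$ on the extensions of $y$ to any larger such set. Let $p_0,\dots,p_s=p$ be the branch from the root, and write $C_j,W_j,R_j,S_j$ for the sets of $p_j$.

\smallskip\noindent
\textbf{Claim.} Let $\pi(v)\cup W_p\subseteq U\subseteq V\setminus\{v\}$ with $|U|\le88w$, and let $O=U\setminus(C_p\cup W_p)$. Changing a configuration on $U$ within $O$ changes $\varphi$ by at most $r\Theta_v$.

\smallskip\noindent
\textsl{Proof of Claim.} Fix a configuration $y^\circ$ on $U$. Let $\Omega_j$ be the set of configurations on $U\cup W_j$ that agree with $y^\circ$ on all of $U$ except possibly $O\cap(C_j\cup W_j)$. Let $\mu_j$ be the maximum of $\varphi$ on $\Omega_j$. The set $\Omega_0$ consists of all modifications of $y^\circ$ within $O$, while $\Omega_s=\{y^\circ\}$. Since $y^\circ$ is arbitrary, it suffices to show $\mu_j\le\mu_{j+1}+r\,\theta_v(p_j)$ for $j<s$.

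Take a maximizer in $\Omega_j$ and extend it to a configuration $\eta$ on $U\cup W_j\cup S_j$ with $\varphi(\eta)\ge\mu_j$. This set contains $\pi(v)\cup S_j$, omits $v$, and has size at most $130w=r$. By~\eqref{e:child}, every vertex of
\[
J=(C_j\cup W_j)\setminus(C_{j+1}\cup W_{j+1})
\]
is parted from $v$ at $p_j$. Changing one coordinate at a time, we see that every modification of $\eta$ within $J$ has value at least $\mu_j-r\,\theta_v(p_j)$. Now reset the coordinates in $J\cap O$ to their values in $y^\circ$, and delete the coordinates in $(J\cap W_j)\setminus U$. The result belongs to $\Omega_{j+1}$, and its value is an average over such modifications. This proves the claim.

\smallskip
Let $Y'=Y\cup W_p$, so that $|Y'|\le86w$. The added vertices lie outside $C_p\cup R_p$, so by averaging it suffices to prove the lemma's bound for configurations on $Y'$. Take $u\in Y'\setminus(C_p\cup R_p)$. For some $j<s$, the vertex $u$ belongs to $C_j\cup R_j$ and not to $C_{j+1}\cup R_{j+1}$. By~\eqref{e:child}, it is parted from $v$ at $p_j$.

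Apply the claim to $U=Y'\cup S_j$. Since $S_j\setminus Y'$ is disjoint from $C_p\cup W_p$, extending a configuration from $Y'$ to $U$ changes $\varphi$ by at most $r\Theta_v$. On $U$, changing coordinate $u$ changes $\varphi$ by at most $\theta_v(p_j)$. So on $Y'$, changing coordinate $u$ changes $\varphi$ by at most $(2r+1)\Theta_v$. There are at most $r$ such coordinates.
\end{proof}

Let $Q^\circ$ be defined by~\eqref{e:Q} with $P$ in place of $\Ph$.

\begin{lemma}\label{l:kl}
$\KL(P\|Q^\circ)=\scO\bigl(\log n\cdot\sum_v\Theta_v^2\bigr)$.
\end{lemma}
\begin{proof}
Write $H(A\mid B)$ for the entropy of $X_A$ given $X_B$ under $P$. We have
\[
\KL(P\|Q^\circ)=\sum_pH(S_p\cap C_p\mid R_p)-H(V),
\]
and $H(S_p\cap C_p\mid R_p)=H(C_p\mid R_p)-H(C_p\setminus S_p\mid B_p)$. Regrouping,
\begin{equation}\label{e:tele}
\KL(P\|Q^\circ)=\sum_p\Bigl(\sum_{p'\text{ child of }p}H(C_{p'}\mid R_{p'})-H(C_p\setminus S_p\mid B_p)\Bigr).
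\end{equation}
Apply the chain rule in the order of the vertices. Conditioning cannot increase entropy, so
\begin{align*}
H(C_{p'}\mid R_{p'})&\le\sum_{v\in C_{p'}}H\bigl(v\mid(\pi(v)\cap C_{p'})\cup R_{p'}\bigr),\\
H(C_p\setminus S_p\mid B_p)&\ge\sum_{v\in C_p\setminus S_p}H\bigl(v\mid(V\setminus D_v)\cup B_p\bigr)
\overset{\eqref{e:markov}}{=}\sum_{v\in C_p\setminus S_p}H\bigl(v\mid\pi(v)\cup B_p\bigr).
\end{align*}
The sets $C_{p'}$ partition $C_p\setminus S_p$. For $v\in C_{p'}$, put $Y=\pi(v)\cup B_p$ and $Y_0=(\pi(v)\cap C_{p'})\cup R_{p'}$. Then $|Y|\le45w$ and $Y_0=Y\cap(C_{p'}\cup R_{p'})$. Lemma~\ref{l:screen}, applied to $p'$, shows that $P(X_v=b\mid X_Y)$ and $P(X_v=b\mid X_{Y_0})$ always differ by $\scO(\Theta_v)$. The latter probability is at least $c^{r+1}$. Bounding KL divergence by $\chi^2$ divergence gives
\[
H(v\mid Y_0)-H(v\mid Y)=\scO(\Theta_v^2).
\]
Each vertex contributes to $\scO(\log n)$ terms of~\eqref{e:tele}.
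\end{proof}

The main result follows by chaining these bounds.

\begin{theorem}\label{t:main}
For all $t\ge1$, $c>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $P$ be a $c$-balanced distribution of treewidth at most $t$ on $n\ge2$ variables, and let $\varepsilon\in(0,1)$. Given an $\varepsilon$-corrupted sample of size $m\ge n^C/\varepsilon^2$, one can compute in time polynomial in $m$ a distribution $Q$ of treewidth less than $42(t+1)$, together with its tree decomposition, such that with probability at least $9/10$,
\[
\TV(P,Q)\le C\,\varepsilon^{1-\gamma}\log^3n .
\]
\end{theorem}
\begin{proof}
Take $k=\lceil1/\gamma\rceil\ge2$. If $\varepsilon$ exceeds the small constant of Section~\ref{s:prel}, the bound holds for any $Q$ once $C$ is large. Otherwise run the three phases. With probability at least $0.95$, \eqref{e:close} holds, and then the program is feasible by Lemma~\ref{l:feas}. Both $\ln Q$ and $\ln Q^\circ$ lie in $\scL$, since $|B_p|\le d$. Each factor of $Q$ maximizes the corresponding conditional likelihood under $\Ph$, so $\Eh\ln Q\ge\Eh\ln Q^\circ$. Hence
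\[
\KL(P\|Q)\overset{\text{(Lem.~\ref{l:lik})}}{\le}3\,\KL(P\|Q^\circ)+\scO(\delta^2)
\overset{\text{(Lem.~\ref{l:kl})}}{=}\scO\Bigl(\delta^2+\log n\sum_v\Theta_v^2\Bigr).
\]
By Lemma~\ref{l:theta} and Markov's inequality, this is $\scO(\delta^2\log^6(n/\delta))$ except with probability $0.05$. Pinsker's inequality gives
$\TV(P,Q)=\scO(\delta\log^3(n/\delta))=\scO(\varepsilon^{1-1/k}\log^3n)$.
The running time is bounded in Section~\ref{s:impl}.
\end{proof}

\begin{remark}
The theorem also covers misspecified models. Suppose the data are drawn independently from a distribution within total variation distance $\varepsilon$ of $P$. Under an optimal coupling they form, with high probability, a $2\varepsilon$-corrupted sample from $P$.
\end{remark}

\section{On the learning of trees}\label{s:tree}
When $t=1$ the likelihood can be maximized exactly, so \spl\ is not needed and the logarithmic factors disappear.

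\begin{theorem}\label{t:tree}
For all $c>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Given an $\varepsilon$-corrupted sample of size $m\ge n^C/\varepsilon^2$ from a $c$-balanced distribution $P$ that is Markov on an unknown tree, one can compute in time polynomial in $m$ a tree model $Q$ such that with probability at least $9/10$,
\[
\TV(P,Q)\le C\,\varepsilon^{1-\gamma}.
\]
\end{theorem}
\begin{proof}
As before, take $k=\lceil1/\gamma\rceil$ and assume that $\varepsilon$ is small. Run \clean, and apply the Chow--Liu algorithm~\cite{CL68} to $\Ph$. It returns a maximizer $Q$ of $\Eh\ln Q$ over all tree models, whose edge marginals are those of $\Ph$. Under~\eqref{e:close} these marginals are positive, so $Q$ is positive and $\ln Q\in\scL$. Lemma~\ref{l:lik} with $Q^\circ=P$ gives $\KL(P\|Q)=\scO(\delta^2)$. Apply Pinsker's inequality.
\end{proof}

\section{Implementation}\label{s:impl}
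As is customary for sum-of-squares algorithms, we have described the procedures with exact solutions of the semidefinite programs. The variables of these programs can be taken polynomially bounded (in \clean, by normalizing $\Gamma((\E_\lambda f^2)^k)=1$), and solving them to inverse polynomial accuracy changes only the constants.

\clean\ makes at most $m$ updates. Each requires a semidefinite program over matrices of dimension at most $(\dim\scL)^k$. The program of \spl\ has one matrix of dimension $\dim\scL$ for each of the $\scO(n^{w+5})$ indices, and polynomially many linear constraints on each. It is solved once. Pieces at the same depth have disjoint nonempty sets $C_p$, so there are $\scO(n\log n)$ pieces. At each of them the conditioned draw of $(\tau,S)$ can be made by listing all pairs. Finally, \fit\ computes one table with at most $q^{42w}$ entries per piece. The total time is polynomial in $m$ and $n$, and the exponent of $n$ is a universal multiple of $t/\gamma$. We have not tried to optimize it.

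\section{Conclusions and open problems}\label{s:concl}
Balanced graphical models of bounded treewidth can be learned from adversarially corrupted data in polynomial time, without knowledge of the graph and without a high-temperature assumption. For trees the error does not depend on the dimension, and its exponent in $\varepsilon$ is arbitrarily close to the optimal one.

For $t\ge2$ our bound is informative only when $\varepsilon$ is below an inverse polylogarithm of $n$. We do not know whether the factor $\log^3n$ can be removed. By Lemma~\ref{l:lik}, it would suffice to find a model of treewidth $\scO(t)$ whose log-likelihood under $\Ph$ is at least that of $P$ minus $\scO(\delta^2)$.

Balancedness is essential to our method, since Theorem~\ref{t:hyper} fails for a single very biased bit. Robust learning of arbitrary tree models therefore needs a different certificate. The question of~\cite{CDKS18} also remains open for Bayesian networks of bounded in-degree and unbounded treewidth.

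\end{document}
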